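\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Open Streamlines and the Lyapunov Spectrum of\\
Frozen Isotropic Gaussian Flows\\
with Very Slowly Decaying Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider time-independent, incompressible, isotropic Gaussian velocity fields of zero mean in dimension $d\ge3$. We prove that a positive fraction of the streamlines goes to infinity, provided that the energy spectrum obeys a moment bound and a lower bound, and that the energy below wave number $k$ vanishes slowly and evenly enough as $k\to0$. The required rate depends only on $d$. It is not explicit, and it excludes correlations that decay as a power. The condition contains no small parameter, and it can be met by rearranging the energy below an arbitrarily small wave number. The escaping streamlines are chaotic, with distinct transverse Lyapunov exponents. When a weak field of finite range is swept by a slowly decorrelating field of sufficiently large scale, the exponents approach the equidistant values found by Gamba and Kolokolov for white noise.
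\end{abstract}

\section{Introduction}

Gamba and Kolokolov~\cite{GK} studied the linear system $\dot P=XP$ driven by an isotropic traceless $N\times N$ white noise of strength $D$. They found the Lyapunov exponents
\begin{equation}\label{gk}
D(N-2k+1),\qquad k=1,\dots,N
\end{equation}
(see also refs.~\cite{LJ,BH,New}). In their application $X$ is the velocity gradient seen by a fluid particle. The sweeping is removed by a change of frame, and what remains is postulated to be white in time.

Here we ask whether sweeping alone can produce this behaviour. We take an isotropic Gaussian velocity field which does not depend on time at all, a model studied numerically by Kraichnan~\cite{Kr}. A particle then meets new randomness only by visiting new places, so the first question is whether streamlines go to infinity. In the plane they are level lines of the stream function, and under standard assumptions they are bounded~\cite{Al}. In three dimensions open streamlines are expected. A nonzero mean velocity forces their existence, by the ergodic theorem. For zero mean there is no such argument, and we know of no earlier proof for any ergodic isotropic Gaussian field.

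The closest results known to us are the following. Enciso, Peralta-Salas and Romaniega~\cite{EPR} found a positive density of horseshoes and invariant tori in a Gaussian Beltrami field; these are bounded sets. Kesten and Papanicolaou~\cite{KP} treated a weak frozen field added to a constant drift, on the kinetic time scale. Bedrossian, Blumenthal and Punshon-Smith~\cite{BBP} proved Lagrangian chaos for fluids forced randomly in time. Armstrong, Bou-Rabee and Kuusi~\cite{ABK} analysed frozen multiscale flows one scale at a time, in the presence of molecular diffusion.

Our main result is that open streamlines do exist at zero mean when $d\ge3$, for every nondegenerate, sufficiently smooth isotropic Gaussian flow whose energy is spread thinly enough over the large scales. The mechanism is that at each scale the moving particles follow the velocity of the still larger eddies. They are lost mainly where this velocity nearly vanishes. If one band of scales changes the velocity by a relative amount $\delta_n$, the loss is of order $\delta_n^d$. The absence of a mean flow forces $\sum\delta_n^2=\infty$, and this is compatible with $\sum\delta_n^d<\infty$ exactly when $d\ge3$. Our bands come from a compactness argument and are not explicit. We do not settle the problem for correlations of finite range or with power decay.

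Several tools are borrowed. Section~3 combines Hopf's argument with local modifications of the kind used in percolation~\cite{BK,LS}. Its uniform ergodic theorem is of the ``metastable'' type discussed in ref.~\cite{Tao}. Section~5 uses Ledrappier's invariance principle~\cite{Le,AV} and an expansion in the manner of Pastur and Figotin~\cite{PF}.

\section{Frozen Gaussian flows}

Let $d\ge3$ and $N=d-1$. To a finite measure $\nu$ on $[0,\infty)$, the \emph{energy spectrum}, we associate the centred homogeneous Gaussian field with covariance
\[
\E\,v_a(x)v_b(0)=\frac dN\int\nu(dk)\int_{S^{d-1}}
(\delta_{ab}-\omega_a\omega_b)\cos(k\,\omega\cdot x)\,d\omega ,
\]
where $d\omega$ is the uniform probability measure. This field is incompressible and $O(d)$-invariant, and each component has variance $\nu([0,\infty))$. An atom of $\nu$ at $0$ contributes a random constant vector. Without such an atom the field is ergodic under the translations $\tau_yv=v(y+\cdot)$.

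Let $\cX_j$ be the weakly compact set of spectra such that
\begin{equation}\label{reg}
\int(1+k^8)\,\nu(dk)\le j,\qquad
\nu(dk)\ge j^{-1}k^{d+1}e^{-\sqrt k}\,dk .
\end{equation}
We call $\nu$ \emph{regular} if it lies in some $\cX_j$. The field is then almost surely $C^3$. It belongs to the space $\Omega$ of divergence-free $C^2$ fields of at most linear growth, which we equip with the $C^2_{\rm loc}$ topology.

Let $\phi_t=\phi_t^v$ be the flow of $v$ and $x(t)=\phi_t(0)$. Let $E_v$ be the set of points $y$ with $|\phi_t(y)|\to\infty$ as $t\to\pm\infty$, and put
\[
\cE=\{v:0\in E_v\},\qquad \theta=\PP(\cE).
\]
For an ergodic field, $\theta$ is almost surely the fraction of space filled by escaping streamlines. The transverse evolution matrix $P_t:v(0)^\perp\to v(x(t))^\perp$ is $D\phi_t(0)$ followed by orthogonal projection. Its Lyapunov exponents are denoted by $\lambda_1\ge\dots\ge\lambda_N$.

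\begin{theorem}\label{t1}
There is a sequence $1=K_1>K_2>\cdots$, with $K_n\le2^{1-n}$ and depending only on $d$, which has the following property. Let $\nu$ be regular with $\nu(\{0\})=0$, and suppose that $Q_n=\nu([0,K_n])$ satisfies
\begin{equation}\label{slow}
Q_n-Q_{n+1}\le Q_n^3\qquad\text{for all large }n .
\end{equation}
\begin{itemize}
\item[(a)] Then $\theta>0$. Almost surely on $\cE$ one has $x(t)/t\to0$ and $|x(t)|=t^{1-o(1)}$.
\item[(b)] Almost surely on $\cE$ the exponents are equal to constants $\lambda_1>\dots>\lambda_N$ with zero sum. In particular $\lambda_1>0$.
\end{itemize}
\end{theorem}

Condition~\eqref{slow} does not restrict how the energy is distributed inside each band $(K_{n+1},K_n]$, so no spectral gaps are needed. To obtain examples, let $\nu_m$ be any probability measure with
\begin{equation}\label{num}
\nu_m([0,K_n])=(m/n)^{1/3},\qquad n\ge m .
\end{equation}
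Given any regular $\nu$, replace it on $[0,K_m]$ by half the lower bound in~\eqref{reg}, plus the multiple of $\nu_m$ that restores the total energy. The result is regular and satisfies~\eqref{slow}, however large $m$ is.

For the second theorem, let $u$ have a regular spectrum and a covariance that vanishes for $|x|\ge1$. An example is $u_a=\sum_b\partial_b\Psi_{ab}$, where $\Psi$ is antisymmetric and its upper entries are independent with a sufficiently smooth Wendland covariance~\cite{We}. Let $\Sigma=\frac12(\nabla u+\nabla u^{T})$ and
\begin{equation}\label{D}
D=\frac{\Gamma(N/2)}{\sqrt2\,\Gamma(d/2)}\int_{\R}\E\,\Sigma_{23}(0)\Sigma_{23}(re_1)\,dr .
\end{equation}
This is a positive multiple of the integral of the spectral density of $\Sigma_{23}$ over a hyperplane, so $D>0$.

\begin{theorem}\label{t2}
Let $v=W+\eps u$, where $W$ is independent of $u$ and has spectrum $\nu_m$. Then Theorem~\ref{t1} applies to $v$. There is $m_0(\eps)$ such that, as $\eps\to0$ with $m\ge m_0(\eps)$,
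\[
\theta=1-O(\eps^3),\qquad \lambda_k=\eps^2D\,(N-2k+1)+o(\eps^2).
\]
\end{theorem}

These are infinite-time exponents of an autonomous equation: the limit $t\to\infty$ is taken first.

We shall use three classical facts. First, for a homogeneous incompressible field the maps $T_tv=\tau_{x(t)}v$ preserve $\PP$~\cite{PS,Zi}. The same holds if further fields, jointly homogeneous with $v$, are carried along.

Second, Hopf's maximal inequality states that for a measure-preserving $T$ and an integrable $f$,
\begin{equation}\label{hopf}
\E[f1_B]\le0,\qquad B=\Big\{\inf_{J\ge1}\sum_{i=0}^{J-1}f\circ T^i<0\Big\},
\end{equation}
and similarly in continuous time.

Third, escape in one time direction almost surely implies escape in both. Indeed, fix $v$ and a ball, and let $A$ be the set of its points that never return to it at positive integer times. The sets $\phi_n(A)$, $n\in\mathbb Z$, are disjoint. By conservation of volume and the Borel--Cantelli lemma, almost every point of $A$ visits each compact set at finitely many integer times, and so lies in $E_v$. Every point that escapes forward has an iterate in such a set $A$, for one of countably many balls.

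\section{Averages along a streamline}

In Lemmas~\ref{l1}--\ref{l3} the field $v$ is the sum of a fixed vector $c\in\R^d$, possibly zero, and a Gaussian field whose spectrum is regular and has no atom at $0$.

For $y\in E_v$ let $\Gamma_y^\pm=\{\phi_t(y):\pm t\ge0\}$. These are closed sets. A \emph{perturbation} is a compactly supported divergence-free $C^1$ field $h$. It is \emph{admissible} if it is smooth and the laws of $v+h$ and $v$ are equivalent. It \emph{joins} $y\in E_v$ to $z\in E_v$ if $\phi_1^{v+h}(y)=z$ and its support misses $\Gamma_y^-\cup\Gamma_z^+$. The next lemma is proved in the Appendix.

\begin{lemma}\label{l1}
(i) Every perturbation is a $C^1$ limit of admissible ones, supported in any given neighbourhood of its support.

(ii) If $y,z\in E_v$ lie on different streamlines, some perturbation joins $y$ to $z$.

(iii) If $y\in E_v$ and $X$ is a traceless operator on $v(y)^\perp$, some perturbation joins $y$ to $\phi_1(y)$ and changes the transverse matrix $P_1$ at $y$ into $P_1e^X$.
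\end{lemma}

Let $F^+$ and $F^-$ be Borel maps from $\Omega$ to Polish spaces. We say that they \emph{depend on the future} and \emph{on the past} if $F^\pm(v+h)=F^\pm(v)$ whenever $v\in\cE$ and $h$ is a smooth perturbation whose support misses $\Gamma_0^\pm$. We write $F^\pm_y=F^\pm(\tau_yv)$. The following lemma shows that an almost sure relation between past and future survives every reconnection.

\begin{lemma}\label{l2}
Let $Z$ be a closed set such that $(F_0^-,F^+_{x(1)},D\phi_1(0))\in Z$ almost surely on $\cE$. For almost every $v$ there is a subset $E_v^*\subset E_v$ of full Lebesgue measure such that
\begin{equation}\label{triple}
\big(F_y^-,F_z^+,D\phi_1^{v+h}(y)\big)\in Z
\end{equation}
whenever $y,z\in E_v^*$ and $h$ joins $y$ to $z$.
\end{lemma}

\begin{proof}
Let $\Delta$ range over finite unions of closed rational balls. Let $E^\pm(\Delta)$ be the set of $y\in E_v$ with $\Gamma_y^\pm\cap\Delta=\emptyset$. For $h$ supported in $\Delta$, let $Y(h,\Delta)$ be the set of $y\in E^-(\Delta)$ such that $z=\phi_1^{v+h}(y)$ lies in $E^+(\Delta)$ and~\eqref{triple} fails.

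By homogeneity and Fubini's theorem, almost every field satisfies the assumed relation at almost every escaping point. For each $\Delta$ choose a countable $C^1$-dense family among the admissible fields supported in $\Delta$. For almost every $v$, all the fields $v+h$ with $h$ in these families have the same property. Fix such a $v$. If $y\in E^-(\Delta)$ and $z\in E^+(\Delta)$, then $y$ escapes for $v+h$, and $F_y^-$ and $F_z^+$ are the same for $v+h$ as for $v$. So $Y(h,\Delta)$ is null for these $h$.

Now let $h$ be any perturbation supported in the interior of $\Delta$. By Lemma~\ref{l1}(i) it is a $C^1$ limit of members $h_n$ of the family. The maps $\phi_1^{v+h_n}$ preserve volume and converge locally in $C^1$ to $\phi_1^{v+h}$. By Lusin's theorem, $G\circ\phi_1^{v+h_n}\to G\circ\phi_1^{v+h}$ locally in measure for every Borel map $G$. Take $G(z)=(F_z^+,1_{E^+(\Delta)}(z))$ and pass to a subsequence converging almost everywhere. Since $Z$ is closed, $Y(h,\Delta)$ is null.

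Let $E_v^*$ consist of the points of $E_v$ at which the countably many maps $y\mapsto F_y^\pm$ and $1_{E^\pm(\Delta)}$ are all approximately continuous. Suppose that $h$ joins $y\in E_v^*$ to $z\in E_v^*$. Choose $\Delta$ disjoint from $\Gamma_y^-\cup\Gamma_z^+$ and containing the support of $h$ in its interior. A $C^1$ diffeomorphism preserves density points, and the complement of $Z$ is open. Hence, if~\eqref{triple} failed, $y$ would be a density point of the null set $Y(h,\Delta)$.
\end{proof}

\begin{lemma}\label{l3}
If $\theta>0$, then $T_1$ is ergodic on $\cE$. In all cases $x(t)/t\to\kappa c$ almost surely, where $\kappa=1/\theta$ on $\cE$ and $\kappa=0$ off $\cE$.
\end{lemma}

\begin{proof}
Let $f$ be a bounded Borel function of the field in a ball, and put $F^\pm=\limsup_n n^{-1}\sum_{i=1}^nf\circ T_{\pm i}$. These depend on the future and on the past. By Birkhoff's theorem $F^-=F^+\circ T_1$ almost surely. Lemmas~\ref{l1}(ii) and~\ref{l2} give $F_y^-=F_z^+$ for almost every pair $y,z\in E_v$. So $F_y^-$ is almost everywhere constant on $E_v$. The constant is a translation-invariant function of $v$, hence not random. Such functions $f$ are dense in $L^2$, and ergodicity follows.

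By Birkhoff's theorem $\lim x(t)/t$ exists and has mean $c$. It vanishes almost surely off $\cE$ and is constant on $\cE$.
\end{proof}

We need this law of large numbers at a finite time, uniformly in the spectrum. Let $W_K$ be the part of the Gaussian field with wave numbers in $[0,K]$. It is independent of $v-W_K$. Define
\begin{equation}\label{rho}
\rho(S,K)=\inf_{\kappa\in\{0\}\cup[1,\infty)}\ \max_{0\le s\le S}\frac{|x(s)-\kappa sW_K(0)|}{S}.
\end{equation}
When $\rho$ is small, the particle either hardly moves, or it follows the large eddies at no less than their speed.

\begin{lemma}\label{l4}
Given $j$ and $\eta,S_0,K_0>0$, there is a finite nonempty set of pairs $(S,K)$, with $S\ge S_0$ and $0<K\le\min(K_0,\eta/S)$, such that every $\nu\in\cX_j$ satisfies $\|\rho(S,K)\|_2<\eta$ for at least one pair.
\end{lemma}

\begin{proof}
We have $\rho\le S^{-1}\int_0^S|v(x(s))|\,ds$. By stationarity, $\rho$ is bounded in $L^4$ uniformly in $S$, $K$ and $\nu\in\cX_j$.

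Fix $\nu$, and let $C$ be the constant vector contributed by its atom at $0$, if there is one, and $C=0$ otherwise. Conditioning on $C$, Lemma~\ref{l3} gives $x(t)/t\to\kappa C$ with a finite random $\kappa\in\{0\}\cup[1,\infty)$. Also $W_K(0)\to C$ in $L^2$ as $K\to0$. Hence $\rho\to0$ in probability, and so in $L^2$, as $S\to\infty$ and $K\to0$. Choose a pair with the required properties for this $\nu$, and with $\nu(\{K\})=0$.

If spectra in $\cX_j$ converge weakly to $\nu$, the joint covariances of $(v,W_K(0))$ converge. The laws are tight in $C^2_{\rm loc}\times\R^d$ by~\eqref{reg}, so they converge too. The function $\rho$ is an infimum of continuous functions of $(v,W_K(0))$, hence upper semicontinuous. Therefore $\|\rho(S,K)\|_2<\eta$ persists in a neighbourhood of $\nu$. Finitely many such neighbourhoods cover $\cX_j$.
\end{proof}

\section{Escape to infinity}

We first construct the wave numbers $K_n$, together with times $t_n$. Put $K_1=t_1=1$. Given $K_n$ and $t_n$, apply Lemma~\ref{l4} with $j=n$, $\eta=2^{-n}$, $S_0=t_n$ and $K_0=K_n$. Let $t_{n+1}$ be twice the largest $S$ obtained. Let $K_{n+1}>0$ be smaller than $2^{-n}/t_{n+1}$ and than every $K$ obtained. These choices depend only on $d$.

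For $\nu\in\cX_j$ and $n\ge j$ we can now fix $S_n\in[t_n,t_{n+1}/2]$ and $k_n\in(K_{n+1},K_n]$ such that
\begin{equation}\label{scales}
\|\rho(S_n,k_n)\|_2\le2^{-n},\qquad k_nS_n\le2^{-n},\qquad K_{n+2}S_{n+1}\le2^{-n}.
\end{equation}
Note that $S_n\ge2^{n-1}$. Consider the events
\[
M_n=\{|x(S_n)|\ge n^{-6}S_n\},\qquad
A_n=\{|x(t)|\ge n^{-6}t\ \text{ for all }t\in[S_n,S_{n+1}]\}.
\]
Since $A_n\subset M_{n+1}$, we have
\begin{equation}\label{chain}
\PP\Big(M_n\setminus\bigcap_{l\ge n}A_l\Big)\le\sum_{l\ge n}\PP(M_l\setminus A_l).
\end{equation}
The next lemma bounds the loss at one scale. Below, $c_d$ depends only on $d$, and $c_j$ only on $d$ and $j$.

\begin{lemma}\label{l5}
Let $\nu\in\cX_j$, let $n$ be large in terms of $j$, and suppose that $Q_{n+2}\ge1/n$. Then
\[
\PP(M_n\setminus A_n)\le c_d\,(\delta_n^d+n^{-3}),\qquad \delta_n^2=\frac{Q_n}{Q_{n+2}}-1 .
\]
\end{lemma}

\begin{proof}
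Write $S=S_n$, $T=T_S$, $\rho=\rho(S,k_n)$ and $a_\pm=\max(\pm a,0)$. Put
\[
U=W_{k_n}(0),\quad \hat U=\frac U{|U|},\quad C=W_{K_{n+2}}(0),\quad
b=\frac C{|C|^2},\quad \beta=\hat U\,(\hat U\cdot b)_- .
\]
A subscript $s$ on these quantities means that the fields are evaluated at $x(s)$.

\emph{Step 1: the large eddies change little along the path.} For $K\le1$ and $p\le10$, stationarity and the Gaussian moment bounds give
\begin{equation}\label{drift}
\|W_K(x(s))-W_K(0)\|_p\le s\,\big\||\nabla W_K(0)|\,|v(0)|\big\|_p\le c_jKs .
\end{equation}
Since $d\ge3$ and $Q_{n+2}\ge1/n$, the variables $|C_s|^{-1}$ and $|U_s|^{-1}$ have $L^{5/2}$ norm at most $c_d\sqrt n$. Moreover
\[
|b_s-b|=\frac{|C_s-C|}{|C_s||C|},\qquad
|\beta_s-\beta|\le|b_s-b|+\frac{4|U_s-U|}{|C||U|}.
\]
H\"older's inequality with exponents $10,10,\frac52,\frac52$ yields, for $0\le r\le s$,
\begin{equation}\label{freeze}
\E\,|\dot x(s)|\,|b_r-b|\le c_jnK_{n+2}\,s,\qquad
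\E\,|\dot x(s)|\,|\beta_s-\beta|\le c_jnk_n\,s .
\end{equation}

\emph{Step 2: $U$ rarely opposes $C$.} The vector $U-C$ is independent of $C$. So $U\cdot b$ has the law of $1+\delta\xi/|G|$, where $\delta\le\delta_n$, and $\xi\in\R$ and $G\in\R^d$ are independent standard Gaussians. Hence
\begin{equation}\label{ball}
\PP(|U\cdot b-1|>y)\le c_d(\delta_n/y)^d,\qquad \E\,(U\cdot b)_-\le c_d\,\delta_n^d .
\end{equation}

\emph{Step 3: the backward flux is small.} Let
\[
f=S^{-1}x(S)\cdot b,\qquad g=S^{-1}\max_{0\le s\le S}\,(x(s)\cdot b)_-\ \ge\ f_- .
\]
Let $\kappa\ge0$ attain the infimum in~\eqref{rho}. Since $(U\cdot b)_-=U\cdot\beta$ and $|\beta|\le|b|$,
\[
g\le\kappa\,U\cdot\beta+|b|\rho\le S^{-1}x(S)\cdot\beta+2|b|\rho .
\]
By~\eqref{scales}, \eqref{freeze} and stationarity,
\[
S^{-1}\E\,x(S)\cdot\beta\le S^{-1}\int_0^S\E\,\dot x(s)\cdot\beta_s\,ds+c_jn2^{-n}
=\E\,v(0)\cdot\beta+c_jn2^{-n}.
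\]
The vector $v(0)-U$ is centred and independent of $(U,C)$. Thus $\E\,v(0)\cdot\beta=\E\,(U\cdot b)_-$, and
\begin{equation}\label{back}
\E\,g\le c_d\,\delta_n^d+c_jn2^{-n}.
\end{equation}

\emph{Step 4: moving particles keep moving.} Put
\[
R=\int_0^{S_{n+1}}|\dot x(s)|\,\big|b_{S\lfloor s/S\rfloor}-b\big|\,\frac{ds}s .
\]
By~\eqref{scales} and~\eqref{freeze}, $\E R\le c_jn2^{-n}$. Let $\mathcal H$ be the event that
\[
U\cdot b\ge\tfrac12,\qquad |C|\ge n^{-2},\qquad \rho<n^{-6},\qquad R\le\tfrac12n^{-3}.
\]
For large $n$ we have $\PP(\mathcal H^c)\le c_d(\delta_n^d+n^{-3})$. On $M_n\cap\mathcal H$ the infimum in~\eqref{rho} cannot be attained at $\kappa=0$. So $\kappa\ge1$ there, and $f\ge\kappa\,U\cdot b-|b|\rho\ge\frac14$.

Apply~\eqref{hopf} to $f-g\circ T-2n^{-3}$, and let $B$ be the corresponding event. We get $\E[f_+1_B]\le2\E g+2n^{-3}$. By~\eqref{back},
\[
\PP(B\cap M_n\cap\mathcal H)\le8\,\E g+8n^{-3}\le c_d(\delta_n^d+n^{-3}).
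\]
It remains to check that $\mathcal H\setminus B\subset A_n$. Let $JS\le t<(J+1)S$ with $J\ge1$ and $t\le S_{n+1}$. Off $B$,
\[
\int_0^t\dot x(s)\cdot b_{S\lfloor s/S\rfloor}\,ds
\ge S\sum_{i<J}f\circ T^i-S\,g\circ T^J\ge2n^{-3}JS\ge n^{-3}t .
\]
The left side differs from $x(t)\cdot b$ by at most $tR$. On $\mathcal H$ this gives $|x(t)|\ge\frac12n^{-3}t\,|C|\ge n^{-6}t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(a)]
We have $Q_n>0$ and $Q_n\to0$. By~\eqref{slow} the increments of $Q_n^{-2}$ are bounded, so $Q_n\ge cn^{-1/2}$ for some $c>0$. Hence Lemma~\ref{l5} applies for large $n$. For large $n$ we also have $Q_{n+2}\ge Q_n/2$ and $\delta_n\le2Q_n\le1$, so that
\[
\delta_n^d\le\delta_n^3\le4(Q_n-Q_{n+2}).
\]
The right side of~\eqref{chain} is therefore $O(Q_n)$.

Next we bound $\PP(M_n)$ from below. Let $V=x(S_n)/S_n$ and $U=W_{k_n}(0)$. By~\eqref{scales}, \eqref{drift} and stationarity,
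\[
\E\,V\cdot U=\E\,v(0)\cdot U+O(2^{-n})=d\,\nu([0,k_n])+O(2^{-n})\ge Q_n
\]
for large $n$. On the other hand,
\[
\E\,V\cdot U\le n^{-6}\,\E|U|+\|V\|_6\,\|U\|_6\,\PP(M_n)^{2/3},
\]
where $\|V\|_6\le c_j$ and $\|U\|_6\le c_dQ_n^{1/2}$. Thus $\PP(M_n)\ge c'Q_n^{3/4}$ for some $c'>0$.

For large $n$ this exceeds the right side of~\eqref{chain}, so $\bigcap_{l\ge n}A_l$ has positive probability. On this event $|x(t)|\ge t/(1+\log_2t)^6$ for all $t\ge S_n$. Hence $\theta>0$. Lemma~\ref{l3}, applied with zero mean, gives $x(t)/t\to0$. It also shows that the invariant event $\{|x(t)|=t^{1-o(1)}\}$, having positive probability, has full measure in $\cE$.
\end{proof}

\section{The Lyapunov spectrum}

We use the following theorem of Ledrappier~\cite{Le,AV}. Let $T$ be an automorphism of a standard probability space. Let $\cF$ be a $\sigma$-algebra with $T^{-1}\cF\subset\cF$, whose iterates generate. Let $A$ be an $\cF$-measurable invertible matrix with $\log\|A^{\pm1}\|$ integrable, and suppose that all its Lyapunov exponents coincide. Then every measurable family of probability measures $\mu_\omega$ on projective space with $A(\omega)\mu_\omega=\mu_{T\omega}$ almost surely is $\cF$-measurable, up to a null set. Such invariant families always exist~\cite{Ar}.

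\begin{proof}[Proof of Theorem~\ref{t1}(b)]
We have $\|P_1^{\pm1}\|\le\exp\int_0^1|\nabla v(x(s))|\,ds$. By Oseledets' theorem and Lemma~\ref{l3}, the exponents exist and are constant on $\cE$. Their sum is zero because $|\det P_t|=|v(0)|/|v(x(t))|$.

Suppose that an Oseledets space $\mathcal O\subset v(0)^\perp$ has dimension at least two. Let $L_-'$ and $L_+'$ be the sums of the Oseledets spaces with larger and with smaller exponents, respectively, and let $L_\pm=L_\pm'\oplus\mathcal O$. Let $\cF^\pm$ be generated by $v(x(t))$ and $\nabla v(x(t))$ for $\pm t\ge0$. The pair $(L_\pm',L_\pm)$ is $\cF^\pm$-measurable.

On the factor generated by $\cF^+$ and $\cF^-$, choose an invariant family $\mu$ of measures on the projective space of $\mathcal O$. Let $\mu^\pm$ be its images under $\mathcal O\cong L_\pm/L_\pm'$. The cocycles induced on these quotients have a single exponent. Write them in $\cF^\pm$-measurable orthonormal frames, and apply Ledrappier's theorem to $T_1$ and to $T_{-1}$. We find that
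\[
F^\pm=(v(0),L_\pm',L_\pm,\mu^\pm)
\]
have $\cF^\pm$-measurable versions. These versions depend on the future and on the past.

Consider a triple $(F^-,F^+,M)$, where $M$ is a $d\times d$ matrix. Let $P$ be the transverse map that $M$ induces between the two hyperplanes. Suppose that $P$ is invertible and $PL_-\cap L_+'=PL_-'\cap L_+=\{0\}$. Then $PL_-\cap L_+$ defines an isomorphism $L_-/L_-'\to L_+/L_+'$, which depends continuously on the triple. Call the triple \emph{mismatched} if these conditions hold and the isomorphism does not carry $\mu^-$ to $\mu^+$. Mismatched triples form an open set, and Lemma~\ref{l2} applies to its complement.

Take a typical $y\in E_v^*$ with $z=\phi_1(y)\in E_v^*$. No probability measure on the projective space of $\mathcal O$ is invariant under $SL(\mathcal O)$. So there is a traceless $X$ on $\mathcal O$, extended by zero on the other Oseledets spaces, with $e^X\mu\ne\mu$ at $y$. The map $e^X$ preserves $L_-'$ and $L_-$. The perturbation of Lemma~\ref{l1}(iii) therefore produces a mismatched triple, which contradicts Lemma~\ref{l2}.
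\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
The energy of $u$ below wave number $K$ is $O(K^d)$. Thus~\eqref{num} implies~\eqref{slow}, and it gives $Q_{n+2}\ge1/n$ and $\delta_n^2=O(1/n)$ for $n\ge m-1$, when $m$ is large. For fixed $\eps$ all the spectra lie in one $\cX_j$. Put
\[
C=W(0),\qquad b=C/|C|^2,\qquad H=\{x:\ x\cdot C>0,\ |x|<1/\eps\}.
\]

\emph{Step 1: the past avoids $H$.} The variable $v(0)\cdot b$ obeys~\eqref{ball} with $\delta_n$ replaced by $O(\eps)$. Apply the continuous form of~\eqref{hopf} to $v(0)\cdot b-\frac12$. It shows that $\int_0^t\dot x(s)\cdot b_s\,ds\ge t/2$ for all $t$, except with probability $O(\eps^3)$.

Since $K_mS_{m-1}\le2^{-m}$, we can replace $b_s$ by $b$ as in Step~4 of Lemma~\ref{l5}. This gives $x(t)\cdot b\ge t/4$ for $t\le S_{m-1}$, and then $M_{m-1}$, outside a further event whose probability tends to zero as $m\to\infty$. By~\eqref{chain} and Lemma~\ref{l5}, all the $A_n$ with $n\ge m-1$ then occur, except with probability $O(m^{-1/2})$. For large $m$ they keep $x(t)$ outside the ball of radius $1/\eps$ after time $S_{m-1}$.

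Now reverse the signs of $W$ and $u$. We conclude that the event $\mathcal G$, that the backward streamline escapes and avoids $H$, has probability $1-O(\eps^3)$ for $m\ge m_0(\eps)$. In particular $\theta=1-O(\eps^3)$.

\emph{Step 2: expansion.} Fix $k$ and let $\Lambda_k=\lambda_1+\dots+\lambda_k$. Let $\Pi$ be the orthogonal projection onto the span of $v(0)$ and the $k$ leading Oseledets directions. This span is invariant under $D\phi_t$ and is $\cF^-$-measurable. Its volume grows at the rate $\Lambda_k$. Hence, for every $t$,
\begin{equation}\label{trace}
\theta\Lambda_k=\E\big[1_\cE\,\Tr(\Pi\,\nabla v(0))\circ T_t\big].
\end{equation}
Let $\Pi_0=\Pi$ on $\mathcal G$. Off $\mathcal G$ let $\Pi_0$ be a projection of rank $k+1$, determined by $C$, whose range contains $C$. Given $W$, the matrix $\Pi_0$ depends only on $u$ outside $H$. Let $\Pi(s)$ project onto the image of its range under $D\phi_s(0)$, so that
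\[
\dot\Pi=(1-\Pi)\,\nabla v\,\Pi+\Pi\,\nabla v^T(1-\Pi),\qquad (\nabla v)_{ab}=\partial_bv_a .
\]

Take $t=\eps^{-2/5}$ and $\mathcal C=\{2/t\le|C|\le|\log\eps|\}$. Then $\PP(\mathcal C^c)=O(\eps^{6/5})$, and $\|\nabla v(0)\|_{12}=O(\eps)$ for large $m$. By~\eqref{trace} and H\"older's inequality,
\[
\theta\Lambda_k=\E\big[1_{\mathcal C}\Tr\Pi(t)\nabla v(x(t))\big]+o(\eps^2).
\]
For large $m$, except with probability $O(\eps^{10})$, we have $\|u\|_{C^3}\le|\log\eps|$ and $\|W-C\|_{C^1}\le\eps^4$ on the ball of radius $1/\eps$. The exceptional event contributes $o(\eps^2)$ to every term below. Off it, and on $\mathcal C$, one iteration of the equations for $x(s)$ and $\Pi(s)$ gives
\begin{align*}
\Tr\Pi(t)\nabla v(x(t))={}&\eps\Tr\Pi_0\nabla u(tC)
+\eps^2\int_0^t\sum_lu_l(sC)\Tr\Pi_0\,\partial_l\nabla u(tC)\,ds\\
&+2\eps^2\int_0^t\Tr(1-\Pi_0)\nabla u(sC)\,\Pi_0\,\Sigma(tC)\,ds
+O(\eps^3t^2|\log\eps|^3).
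\end{align*}
The remainder is $o(\eps^2)$.

\emph{Step 3: averaging.} Condition on $W$. If $s|C|\ge1$, both $sC$ and $tC$ are at distance at least $1$ from the complement of $H$. If $s|C|<1$, then $tC$ is at distance at least $1$ from that complement and from $sC$, and the integrands have mean zero. So every term can be averaged as if $\Pi_0$ were independent of $u$. The first term then vanishes. So does the second, because the covariance of $u$ is divergence-free.

The range of $\Pi_0$ contains $C$ or $C+\eps u(0)$. In the third term we may therefore replace $\Pi_0$ by a projection whose range contains $C$. The mean error is $O(\eps^3\,\E|C|^{-2})=O(\eps^3)$. By isotropy we may take $C$ along $e_1$ and the range spanned by $e_1,\dots,e_{k+1}$. The term becomes
\[
\frac{2\eps^2}{|C|}\sum_{a\le k+1<l}\int_0^\infty\E\,\partial_au_l(-re_1)\,\Sigma_{al}(0)\,dr .
\]
For $a=1$ the integral equals $\E\,u_l(0)\Sigma_{1l}(0)$, which vanishes by the symmetry $u(x)\mapsto-u(-x)$. For $a\ge2$, exchanging the axes $a$ and $l$ shows that $\partial_au_l$ can be replaced by $\Sigma_{al}$. There are $k(N-k)$ such pairs, and each contributes half the integral in~\eqref{D}. The prefactor in~\eqref{D} is $\E|C|^{-1}$. Hence
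\[
\Lambda_k=\eps^2D\,k(N-k)+o(\eps^2),
\]
and taking differences in $k$ completes the proof.
\end{proof}

\section{Conclusions}

Under conditions~\eqref{reg} and~\eqref{slow}, a frozen isotropic Gaussian flow in three or more dimensions has open chaotic streamlines on a positive fraction of space. No mean flow, time dependence or molecular diffusion is needed. In the regime of Theorem~\ref{t2}, random sweeping produces the spectrum~\eqref{gk} with $N=d-1$. As in ref.~\cite{GK}, only the strain enters the coefficient $D$.

The main limitation is that Lemma~\ref{l4} gives no rate, so the $K_n$ may decrease extremely fast. In any case~\eqref{slow} forces $\nu([0,K])\ge c|\log K|^{-1/2}$ for small $K$, and~\eqref{reg} excludes analytic fields such as Beltrami fields. An effective version of Lemma~\ref{l4} would make the class explicit. Correlations with power decay or finite range need a further idea, since the bounds $\delta_n^d$ on the losses are then not summable.

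\section*{Appendix}

We prove Lemma~\ref{l1}.

(i) Choose $\varphi\in C_c^\infty(\R^d)$ with integral $1$ and $|\hat\varphi(p)|\le c\,e^{-|p|^{2/3}}$; a suitable Gevrey function will do. Let $h_r$ be the convolution of $h$ with $r^{-d}\varphi(\cdot/r)$. Then $h_r\to h$ in $C^1$ as $r\to0$, with supports as required. By~\eqref{reg}, $v$ has an independent Gaussian summand whose spectral density is a multiple of $|p|^2e^{-\sqrt{|p|}}$ times the projection onto $p^\perp$. We have $\hat h_r(p)\perp p$ and
\[
\int|\hat h_r(p)|^2\,|p|^{-2}e^{\sqrt{|p|}}\,dp<\infty .
\]
So $h_r$ lies in the Cameron--Martin space of that summand, and is admissible.

For (ii) and (iii), let $\gamma:[0,1]\to\R^d$ be an embedded regular $C^3$ arc, and let $\pi_s$ be the projection onto $\dot\gamma(s)^\perp$. Near the interior of the arc let $\gamma(s(x))$ be the point nearest to $x$, and put $\ell(x)=x-\gamma(s(x))$. The functions $s$ and $\ell$ are $C^2$, and on the arc $\ell=0$ and $\nabla\ell=\pi_s$. Let $w$ be a $C^2$ field which vanishes when $s(x)$ is near $0$ or $1$. Define
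\[
h_a=\sum_l\partial_l\big[\chi(\ell)\,(w_a\ell_l-w_l\ell_a)\big],
\]
where $\chi$ is a smooth cutoff with small support, equal to $1$ near $0$. By antisymmetry $h$ is a perturbation. It is supported as close as we wish to a compact part of $\gamma((0,1))$.

(ii) The streamlines of $y$ and $z$ are disjoint, properly embedded $C^3$ curves. Since $d\ge3$, general position gives an arc with $\gamma(s)=\phi_s(y)$ near $s=0$ and $\gamma(s)=\phi_{s-1}(z)$ near $s=1$, whose interior misses $\Gamma_y^-\cup\Gamma_z^+$. For $w=\alpha(s(x))$ one finds $h=(N-\pi_s)\alpha$ on the arc. As $N\ge2$, we can take $\alpha=(N-\pi_s)^{-1}(\dot\gamma-v(\gamma))$. Then $\gamma$ is a trajectory of $v+h$.

(iii) This is a version of Franks' lemma~\cite{Fr}. Take $\gamma(s)=\phi_s(y)$, and let $P_s$ be the transverse matrix along it. Put $\mathcal B(s)=\zeta(s)P_sXP_s^{-1}\pi_s$, where $\zeta\in C_c^\infty(0,1)$ has integral $1$. For $w=N^{-1}\mathcal B(s(x))\,\ell$, the identity $\Tr\mathcal B=0$ gives $h=\mathcal B\ell+O(|\ell|^2)$. So $h=0$ and $\nabla h=\mathcal B$ on the arc. The trajectory is unchanged, and its transverse matrix becomes $P_s\exp(X\int_0^s\zeta)$. \qed

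\begin{thebibliography}{99}
\bibitem{GK} A.~Gamba and I.~V.~Kolokolov, The Lyapunov spectrum of a continuous product of random matrices, J. Stat. Phys. {\bf 85} (1996); cond-mat/9610192.
\bibitem{LJ} Y.~Le Jan, On isotropic Brownian motions, Z. Wahrsch. Verw. Gebiete {\bf 70} (1985).
\bibitem{BH} P.~Baxendale and T.~E.~Harris, Isotropic stochastic flows, Ann. Probab. {\bf 14} (1986).
\bibitem{New} C.~M.~Newman, The distribution of Lyapunov exponents: exact results for random matrices, Commun. Math. Phys. {\bf 103} (1986).
\bibitem{Kr} R.~H.~Kraichnan, Diffusion by a random velocity field, Phys. Fluids {\bf 13} (1970).
\bibitem{Al} K.~S.~Alexander, Boundedness of level lines for two-dimensional random fields, Ann. Probab. {\bf 24} (1996).
\bibitem{EPR} A.~Enciso, D.~Peralta-Salas and \'A.~Romaniega, Beltrami fields exhibit knots and chaos almost surely, arXiv:2006.15033.
\bibitem{KP} H.~Kesten and G.~C.~Papanicolaou, A limit theorem for turbulent diffusion, Commun. Math. Phys. {\bf 65} (1979).
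\bibitem{BBP} J.~Bedrossian, A.~Blumenthal and S.~Punshon-Smith, Lagrangian chaos and scalar advection in stochastic fluid mechanics, J. Eur. Math. Soc. {\bf 24} (2022).
\bibitem{ABK} S.~Armstrong, A.~Bou-Rabee and T.~Kuusi, Superdiffusion and anomalous regularization in self-similar random incompressible flows, arXiv:2601.22142.
\bibitem{BK} R.~M.~Burton and M.~Keane, Density and uniqueness in percolation, Commun. Math. Phys. {\bf 121} (1989).
\bibitem{LS} R.~Lyons and O.~Schramm, Indistinguishability of percolation clusters, Ann. Probab. {\bf 27} (1999).
\bibitem{Tao} T.~Tao, Norm convergence of multiple ergodic averages for commuting transformations, Ergodic Theory Dynam. Systems {\bf 28} (2008).
\bibitem{Le} F.~Ledrappier, Positivity of the exponent for stationary sequences of matrices, Lecture Notes in Math. {\bf 1186} (1986).
\bibitem{AV} A.~Avila and M.~Viana, Extremal Lyapunov exponents: an invariance principle and applications, Invent. Math. {\bf 181} (2010).
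\bibitem{PF} L.~Pastur and A.~Figotin, {\it Spectra of Random and Almost-Periodic Operators}, Springer, 1992.
\bibitem{We} H.~Wendland, {\it Scattered Data Approximation}, Cambridge University Press, 2005.
\bibitem{PS} S.~C.~Port and C.~J.~Stone, Random measures and their application to motion in an incompressible fluid, J. Appl. Probab. {\bf 13} (1976).
\bibitem{Zi} C.~L.~Zirbel, Lagrangian observations of homogeneous random environments, Adv. Appl. Probab. {\bf 33} (2001).
\bibitem{Ar} L.~Arnold, {\it Random Dynamical Systems}, Springer, 1998.
\bibitem{Fr} J.~Franks, Necessary conditions for stability of diffeomorphisms, Trans. Amer. Math. Soc. {\bf 158} (1971).
\end{thebibliography}

\end{document}
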